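# Optimal Sum-of-Squares Certificates Can Blow Up Inside the Region of Attraction Unless the Gain Grows with the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet approximate the region of attraction of a polynomial ODE using Sum-of-Squares (SOS) problems whose minimizers converge in $L^1$ to a converse Lyapunov function with values in $[0,1]$. We ask whether the minimizers converge uniformly. The answer depends on how the gain $\lambda$ of the Lyapunov function compares with the state dimension $n$. If $\lambda$ exceeds an explicit multiple of $n$, convergence is locally uniform and every compact subset of the region of attraction is eventually certified. We then give a cubic ODE for which, when $\lambda$ is below a smaller multiple of $n$, the supremum of every degree-$d$ minimizer over the region of attraction grows at least like $d^{\,n/4-O(1)}$. This can happen while every hypothesis of the original convergence theorem holds. Finally, we show that a convex gradient constraint restores uniform convergence without requiring the gain to grow with $n$.

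## I. Introduction

Consider an Ordinary Differential Equation (ODE) $\dot x=f(x)$ on $\mathbb R^n$ with $f(0)=0$ and solution map $\phi_f$. Its Region of Attraction (ROA) is
$$ROA_f:=\{x:\lim_{t\to\infty}\phi_f(x,t)=0\}.$$
For a gain $\lambda>0$ and an integer $\beta\ge1$, Jones and Peet [1] studied the functions
$$V(x):=\int_0^\infty|\phi_f(x,t)|^{2\beta}dt,\qquad W(x):=\begin{cases}1-e^{-\lambda V(x)}&x\in ROA_f,\\ 1&\text{otherwise.}\end{cases}$$
The function $W$ is of Zubov type [2], [3], and is Lipschitz when $\lambda$ and $\beta$ are large. They proposed Sum-of-Squares (SOS) problems whose minimizers $P_d$ converge to $W$ from above in $L^1$. The certified sets $\{P_d<1\}$ therefore converge to $ROA_f$ in volume. For computation, they recommend taking $\lambda$ as small as possible.

To test a particular initial condition one evaluates $P_d$ at a point, and $L^1$ convergence does not control this value. Related work leaves the same issue open. The finite-horizon hierarchies of [4], [5] come with $L^1$ and almost uniform convergence results. The rates of [6], and those derived from degree bounds such as [7], concern optimal values. Converse theorems such as [8], [9] produce some polynomial certificate, but do not describe the one that an integral objective selects. For volume computation, [10] attributes the overshoots of optimal polynomials to the discontinuity of their limit, and reformulates the problem so that it has a continuous solution. To our knowledge, it has not been asked whether the continuity of $W$ makes the polynomials $P_d$ converge uniformly, or even keeps them bounded.

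The goal of this paper is to answer this question. Let $\ell$ be the supremum over $ROA_f$ of the operator norm of $Df$. Let $\eta$ be the radius of the largest open ball about the origin contained in $ROA_f$, and put
$$\lambda_*:=\ell\,\eta^{-2\beta}.$$
We prove the following.

1. If $\lambda>(n-1)\lambda_*$, every compact subset of $ROA_f$ is eventually certified. If $\lambda>n\lambda_*$, convergence is locally uniform throughout the interior of the integration region (Theorem 1).
2. The factor $n-1$ cannot be lowered below $n-2$ for solutions whose error is within a factor $1+o(1)$ of optimal (Theorem 2).
3. For a cubic ODE with $\lambda_*=16$, the *exact* minimizers are unbounded on $ROA_f$ whenever $\lambda<n/8-2\beta-15$ (Theorem 3). This is the main result.
4. With a gradient constraint added, $\lambda>\lambda_*$ suffices for uniform convergence (Corollary 2).

Theorem 3 resembles the Pinsky phenomenon [11], in which spherical Fourier sums diverge in high dimension. Here, however, the approximants solve a conic program and no formula for them is available. Our proof perturbs the unknown optimal SOS decomposition, starting from the classical argument that orthogonal polynomials have simple zeros [12].

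Sections II and III set up the problem. Sections IV to VII prove the four results in order, and Section VIII concludes. The classical facts we use are stated in the Appendix as (A1)–(A5).

## II. Notation

### A. Set and Norm Notation

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. We write $B:=\{x:|x|\le R\}$, $b(x):=R^2-|x|^2$ and $\|F\|:=\sup_B|F|$. Positive constants $c,C$ may change from line to line. They may depend on any fixed data, including $n$, but not on the degree. We write $O(d^{-\infty})$ for a quantity that is $O(d^{-k})$ for every $k$.

### B. Polynomial Notation

We denote by $\mathcal P_d$ the polynomials of degree at most $d$, and by $\Sigma_d\subset\mathcal P_d$ the sums of squares.

We view $B$ as the projection of the sphere $\{(x,w):|x|^2+w^2=R^2\}$, on which $b=w^2$. Let $\mathcal S_k$ be the cone of functions on this sphere that are sums of squares of polynomials of degree at most $k$. Averaging over $w\mapsto-w$ shows that a polynomial in $x$ lies in $\mathcal S_k$ if and only if it lies in $\Sigma_{2k}+b\Sigma_{2k-2}$.

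We write $F\prec_kG$ if both $G+F$ and $G-F$ lie in $\mathcal S_k$. The identity
$$2(GG'\pm FF')=(G+F)(G'\pm F')+(G-F)(G'\mp F')$$
gives the product rule
$$F\prec_kG,\quad F'\prec_lG'\quad\Longrightarrow\quad FF'\prec_{k+l}GG'.\tag{1}$$

## III. The SOS Problem for ROA Approximation

We assume that $f$ is polynomial, that $Df(0)$ is Hurwitz, and that $ROA_f\subseteq\Lambda\subseteq B$ for a measurable integration region $\Lambda$. Define
$$Lu:=\nabla u^Tf-\lambda|x|^{2\beta}u,\qquad U:=1-W.$$
In terms of $u=1-J$, the degree-$d$ problem of [1] is
$$P_d\in\arg\min_{J\in\mathcal P_d}\int_\Lambda J\,dx\quad\text{such that}\quad Lu\in\Sigma_d+b\Sigma_d,\quad -u\in\Sigma_d+b\mathcal P_d,\quad u(0)\le1.\tag{2}$$

Every feasible $J$ satisfies $J\ge W\ge 0$ on $B$ [1, Prop. 3]. Since $J=1$ is feasible and both cones are closed, minimizers exist. We denote the optimal error by
$$E_d:=\int_\Lambda(P_d-W)\,dx.$$
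We also use that $W$ is continuous and that the sublevel sets of $V$ are compact subsets of $ROA_f$ (see [1, Lem. 4]).

Put $A(t):=\lambda\int_0^t|\phi_f(x,t')|^{2\beta}dt'$. Differentiating along a trajectory gives
$$u(x)=e^{-A(t)}u(\phi_f(x,t))-\int_0^te^{-A(t')}Lu(\phi_f(x,t'))\,dt'.\tag{3}$$
The function $U$ satisfies the same identity without the integral. Hence, for feasible $J$, the error $\Delta:=J-W$ satisfies
$$\Delta(x)\ge e^{-A(t)}\Delta(\phi_f(x,t))\ge0\tag{4}$$
as long as the trajectory remains in $B$. We never follow real trajectories outside $B$.

The next lemma turns a uniform bound into an SOS bound without raising the degree. It is a crude form of the polynomial kernel method [13].

**Lemma 1.** *If a polynomial $F(x,w)$ has degree at most $2k$, $k\ge1$, then $F\prec_kCk^n\sup|F|$, the supremum being over the sphere. The analogous statement holds on the sphere $\partial B$.*

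*Proof.* Scale to $R=1$ and let $\sigma$ be the uniform probability measure on the sphere. The polynomials of degree at most $2k$ have a reproducing kernel $Z(\xi^T\xi')$ in $L^2(\sigma)$. Here $\deg Z\le2k$ and $|Z|\le Z(1)$ on $[-1,1]$, and $Z(1)\le Ck^n$ is the dimension of the space. Thus
$$Z(1)\sup|F|\pm F(\xi)=\int\Big(Z(1)\sup|F|\pm F(\xi')Z(\xi^T\xi')\Big)d\sigma(\xi').$$
For each $\xi'$, the integrand is a polynomial in $t=\xi^T\xi'$ that is nonnegative on $[-1,1]$. On the sphere, $1-t^2$ is a sum of squares of linear forms in $\xi$. By (A2) the integrand lies in $\mathcal S_k$, and so does its integral. ∎

## IV. A Gain Proportional to the Dimension Gives Uniform Convergence

### A. Feasible Polynomials Close to the Converse Lyapunov Function

We first bound the derivatives of $V$ in terms of its value.

**Lemma 2.** *For every $\lambda'>\lambda_*$ and $k\ge1$ we have $|D^kV|\le C_ke^{k\lambda'V}$ on $ROA_f$.*

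*Proof.* Choose $\ell'>\ell$ and $\eta'<\eta$ with $\ell'\le\lambda'(\eta')^{2\beta}$. Allow complex states in the ODE, keeping time real, and replace $|x|^{2\beta}$ by $(\sum x_i^2)^\beta$. The origin remains exponentially stable, so $V$ extends holomorphically to its open region of attraction $\mathcal D\subset\mathbb C^n$.

Choose $c>0$ so that $Df$ has norm at most $\ell'$ on the complex $c$-neighborhood of $ROA_f$. Decrease $c$ so that $\mathcal D$ contains the closed $c$-neighborhood of the real ball $\{|x|\le\eta'\}$.

Let $\tau$ be the first time at which the trajectory from $x\in ROA_f$ is in this ball. Then $V(x)\ge(\eta')^{2\beta}\tau$, so $\ell'\tau\le\lambda'V(x)$. If $x'\in\mathbb C^n$ and $|x'-x|<ce^{-\ell'\tau}$, Gronwall's inequality gives
$$|\phi_f(x',t)-\phi_f(x,t)|<ce^{-\ell'(\tau-t)}\quad\text{for }0\le t\le\tau.$$
Hence $x'\in\mathcal D$ and $|V(x')-V(x)|\le C$. Cauchy's estimates finish the proof. ∎

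Every polynomial $Lu$ vanishes at the origin, so Putinar's theorem cannot be applied to it directly. We use the following polynomial to absorb approximation errors.

**Lemma 3.** *There is a polynomial $V_0\in1+\Sigma_2$ with $-LV_0-|x|^2\in\mathcal S_k$ for some $k$.*

*Proof.* Let $Q>0$ solve $Df(0)^TQ+QDf(0)=-2I$, and put $V_0:=x^TQx+c_0$ with $c_0\ge1$. Then
$$-LV_0-|x|^2=|x|^2G+\sum_{i,j}x_ix_jm_{ij},\qquad G:=1+\lambda V_0|x|^{2\beta-2},$$
where the polynomials $m_{ij}$ vanish at $0$ and do not depend on $c_0$. For large $c_0$ we have $G>n^2|m_{ij}|$ on $B$. By (A1), $m_{ij}\prec_{k-1}G/n^2$ for some $k$. Since $x_ix_j\prec_1|x|^2$, the claim follows from (1). ∎

**Proposition 1.** *Let $0<\gamma<\lambda/\lambda_*$. For all large $d$ there is $\hat J_d$, feasible for (2), with $\|\hat J_d-W\|\le Cd^{-\gamma}$. In particular $E_d\le Cd^{-\gamma}$. If $\lambda>\lambda_*$, then also*
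$$\limsup_{d\to\infty}\|\nabla\hat J_d\|\le\sup_{ROA_f}|\nabla W|<\infty.$$

*Proof.* Take a smooth $\psi$ supported in $(0,1)$ with $\int\psi^2=1$, and put $\chi(t):=\int_t^\infty\psi^2$. Define $t_d$ by $e^{\lambda t_d}=d^\gamma$, and set
$$v:=U\,\chi(V-t_d),\qquad a:=U^{1/2}\psi(V-t_d)|x|^\beta,$$
both extended by zero outside $ROA_f$. For large $d$ these functions are smooth and compactly supported in $ROA_f$. They satisfy
$$Lv=a^2,\qquad\|v-U\|\le d^{-\gamma},\qquad v(0)=1,\qquad\nabla v(0)=0,\qquad a(0)=0.$$

Apply Lemma 2 with $\lambda'<\lambda/\gamma$. The $C^k$ norms of $v$ and $a$ are then at most $C_kd^{k\gamma\lambda'/\lambda}$, where $\gamma\lambda'/\lambda<1$. By (A4) there are polynomials $\tilde v,\tilde a$ of degree at most $d/4$ that approximate $v,a$ in $C^3(B)$ with error $O(d^{-\infty})$. After affine corrections of the same size, $\tilde v(0)=1$, $\nabla\tilde v(0)=0$ and $\tilde a(0)=0$.

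The polynomial $F:=L\tilde v-\tilde a^2$ has degree at most $d/2$, vanishes to second order at $0$, and is $O(d^{-\infty})$ in $C^2(B)$. Taylor's formula gives $F=\sum x_ix_jF_{ij}$ with polynomials satisfying $\|F_{ij}\|=O(d^{-\infty})$. Also $\tilde v=O(d^{-\infty})$ on $\partial B$. By Lemma 1 and (1), there is $\varepsilon_d=O(d^{-\infty})$, $\varepsilon_d>0$, such that
$$\varepsilon_d|x|^2+F\in\Sigma_d+b\Sigma_d,\qquad\varepsilon_d-\tilde v\in\Sigma_d+b\mathcal P_d.$$
Put $u:=\tilde v-\varepsilon_dV_0$. Then $u(0)\le1$ and
$$Lu=\tilde a^2+(\varepsilon_d|x|^2+F)+\varepsilon_d(-LV_0-|x|^2),\qquad -u=(\varepsilon_d-\tilde v)+\varepsilon_d(V_0-1).$$
So $\hat J_d:=1-u$ is feasible and has the stated error.

If $\lambda>\lambda_*$, use Lemma 2 with $\lambda'<\lambda$. It shows that on $ROA_f$ the gradient $\nabla U$ is bounded and $|\nabla(U-v)|\le Ce^{-(\lambda-\lambda')t_d}\to0$. Outside $ROA_f$ we have $\nabla v=0$. This proves the last claim. ∎

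### B. From Integral Bounds to Pointwise Bounds

By (4), an error at one point forces an error along its backward trajectory. This saves one dimension inside the ROA.

**Theorem 1.** *Let $J_d$ be feasible for (2) with $\int_\Lambda(J_d-W)\le CE_d$; for instance, $J_d=P_d$. Let $0<\gamma<\lambda/\lambda_*$ and let $\Omega$ be compact.*

1. *If $\Omega$ lies in the interior of $\Lambda$, then $\sup_\Omega|J_d-W|=O(d^{\,n-\gamma})$.*
2. *If $\Omega\subset ROA_f$, then $\sup_\Omega|J_d-W|=O(d^{\,n-1-\gamma})$.*

*In particular, if $\lambda>(n-1)\lambda_*$, each compact subset of $ROA_f$ lies in $\{J_d<1\}$ for all large $d$.*

*Proof.* By Proposition 1, the polynomial $p:=J_d-\hat J_d$ satisfies $\int_\Lambda|p|\le Cd^{-\gamma}$. Statement 1 follows from the cube inequality in (A3).

For Statement 2, let $\Delta:=J_d-W$. Choose $c_1>\max_\Omega V$ and put $\Gamma:=\{V=c_1\}$. Every nonzero point of $\Omega$ lies on a forward trajectory from $\Gamma$. By (4) and continuity,
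$$\sup_\Omega\Delta\le e^{\lambda c_1}\sup_\Gamma\Delta.$$

The set $\Gamma$ is compact and $f\ne0$ on it. For $x\in\Gamma$, let $Q_x$ be an $(n-1)$-dimensional cube of side $\epsilon$, centered at $x$ and orthogonal to $f(x)$. For small $\epsilon$, the map $(t,\xi)\mapsto\phi_f(\xi,-t)$ embeds $[0,\epsilon]\times Q_x$ in $ROA_f$ with Jacobian bounded below, uniformly in $x$. Then (4) gives
$$\int_{Q_x}\Delta\le C\int_\Lambda\Delta\le Cd^{-\gamma}.$$
Hence $\int_{Q_x}|p|\le Cd^{-\gamma}$. The cube inequality in dimension $n-1$ gives $|p(x)|\le Cd^{\,n-1-\gamma}$, and the same bound follows for $\Delta(x)$.

The final assertion holds because $\max_\Omega W<1$. ∎

## V. Nearly Optimal Certificates Can Miss a Prescribed Initial Condition

In this section and the next, write $x=(z,y)\in\mathbb R\times\mathbb R^m$, where $m=n-1$, and put $s:=|x|^2$ and $h:=|y|^2$. For an integer $\kappa\ge1$ consider
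$$\dot z=-\kappa(1-s)z,\qquad\dot y=-(1-s)y.\tag{5}$$
Its ROA is the open unit ball. We fix any $R>1$ and take $\Lambda=B$, so the closure of the ROA lies in the interior of the integration region. Here
$$L=-(1-s)X-\lambda s^\beta,\qquad X:=\kappa z\,\partial_z+y^T\nabla_y,\qquad Xs\ge2s.$$
On the ROA the norm of $Df$ is at most $\kappa(1-s)+2\kappa s$, and it tends to $2\kappa$ at $(1,0)$. Thus $\lambda_*=2\kappa$ in every dimension.

The next lemma constructs polynomials that can be added to a feasible $J$. Their cost is small when they are concentrated near the axis $y=0$.

**Lemma 4.** *Fix an integer $\nu$ with $2\kappa\nu>m$. There are constants $k_0,c,C$ with the following property. Let $T$ be a univariate polynomial of degree at most $M$, nonnegative and nonincreasing on $[0,R^2]$. Then there is a polynomial $H_T$ in $(z,h)$ such that*
$$H_T\in\mathcal S_{M+k_0},\qquad -LH_T-z^{2\nu}T(h)\in\mathcal S_{M+k_0},\qquad H_T\ge cz^{2\nu}T(h)\ \text{ on }B,$$
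$$\int_BH_T\,dx\le C\int_0^RT(r^2)\,r^{m-1}dr.$$

*Proof.* Put $j:=\kappa\nu$. We first find a polynomial $Y(s)$ such that
$$G:=-LY=(1-s)Y'(s)\,Xs+\lambda s^\beta Y$$
is divisible by $s^\beta$ and, on $B$,
$$Y>0,\qquad G/s^\beta>0,\qquad2j(1-s)Y+G>0.\tag{6}$$

Take a positive, nonincreasing $C^1$ function $Y_0$ that equals $1$ on $[0,1]$ and satisfies $sY_0'=-jY_0$ for $s\ge1+\lambda/(4j)$. Since $(1-s)Y_0'\,Xs\ge0$, the first two inequalities hold for $Y_0$. The third is clear for $s\le1$. For $1\le s\le1+\lambda/(4j)$ it holds because $2j(1-s)\ge-\lambda/2$. For larger $s$ it holds because $(1-s)Y_0'\,Xs\ge2j(s-1)Y_0$.

Now approximate the continuous function $Y_0'/s^\beta$ uniformly by a polynomial, multiply by $s^\beta$, and integrate from $Y(0)=1$. This gives a polynomial $Y$ satisfying (6). Scale it so that the last expression in (6) exceeds $1$.

Next define
$$\Theta(h):=j\int_0^1t^{j-1}T(th)\,dt,\qquad H_T:=z^{2\nu}\,\Theta(h)\,Y(s).$$
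Then $\Theta\ge T$ on $[0,R^2]$, which gives the lower bound on $H_T$. Also $h\Theta'+j\Theta=jT$, so
$$-LH_T-z^{2\nu}T=z^{2\nu}\Big[\big(2j(1-s)Y+G-1\big)T+G\,(\Theta-T)\Big].$$
Both $h$ and $R^2-h=z^2+w^2$ lie in $\mathcal S_1$. By (A2), the polynomials $T$, $\Theta$ and $\Theta-T$ therefore lie in $\mathcal S_M$. Applying (A1) to the fixed polynomials $Y$, $G/s^\beta$ and $2j(1-s)Y+G-1$ proves both memberships.

Finally,
$$\int_BH_T\,dx\le C\int_0^R\Theta(r^2)r^{m-1}dr\le Cj\int_0^1t^{j-1-m/2}dt\int_0^RT(r^2)r^{m-1}dr,$$
and the integral in $t$ is finite because $j>m/2$. ∎

**Theorem 2.** *Consider (5) with $\kappa=\beta=1$, so that $\lambda_*=2$. Suppose $\lambda<(n-2)\lambda_*$ and $\lambda\notin4\mathbb Z$. For every nonzero $x_0\in ROA_f$ there are feasible $J_d$ with $J_d(x_0)\ge1$ for all large $d$ and*
$$\int_\Lambda(J_d-W)\,dx=(1+o(1))E_d.$$

*Proof.* After a rotation, $x_0$ lies on the axis $y=0$. Let $l$ be the largest odd integer at most $d/(4m+8)$, and let $\mathcal T_l$ be the Chebyshev polynomial of degree $l$. Define polynomials $\varphi$ and $T$ by
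$$\varphi(r^2):=\Big(\frac{\mathcal T_l(r/R)}{lr/R}\Big)^{2m+4},\qquad T(h):=\int_h^{R^2}\varphi\Big/\int_0^{R^2}\varphi.$$
Then $T$ is nonnegative and nonincreasing on $[0,R^2]$, with $T(0)=1$ and $\deg T\le d/4$.

From $|\mathcal T_l(t)|=|\sin(l\arcsin t)|$ we get $\int_0^{R^2}\varphi\ge cd^{-2}$, and then $T(r^2)\le C\min\{1,(dr)^{-2m-2}\}$. By Lemma 4, the polynomial $J_d:=P_d+H_T/H_T(x_0)$ is feasible for large $d$. It satisfies $J_d(x_0)\ge1$ and
$$\int_B(J_d-P_d)\,dx\le Cd^{-(n-1)}.$$

It remains to bound $E_d$ from below. Here $U=\max\{t,0\}^{\lambda/2}$ with $t=1-s$. The rotational average of $1-P_d$ is a polynomial $\pi(t)$. For a small fixed $t_0>0$, (A5) gives
$$E_d\ge c\int_{-t_0}^{t_0}\big||t|^{\lambda/2}-\pi(t)-\pi(-t)\big|\,dt\ge cd^{-1-\lambda/2}.$$
Since $1+\lambda/2<n-1$, the added cost is $o(E_d)$. ∎

## VI. The Exact Minimizers Blow Up When the Gain Is Small

In Theorem 2 we inserted a spike by hand. We now show that optimality itself forces one.

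Here is the idea. Suppose a square $p^2$ in the optimal decomposition of $Lu$ vanished to high order on the axis. Dividing it by a power of $|y|$ would give a nonnegative polynomial of lower degree, which could be used to improve $P_d$. A thin tube about the axis has very small volume, so this improvement remains possible unless $p$ is very large.

### A. Reduction to the Plane

Problem (2) for the ODE (5) is convex and invariant under orthogonal transformations of $y$. Averaging a minimizer over these transformations gives a minimizer that is a polynomial in $(z,h)$. Averaging does not increase the supremum over $ROA_f$. We therefore assume that $P_d$ has this form, and put
$$u(z,r):=1-P_d(z,r,0,\dots,0).$$

In the rest of this section, $B$, $b$, $L$ and $\mathcal S_k$ refer to the $(z,r)$-plane. We claim that $u$ maximizes
$$I(u):=\int_Bu\,|r|^{m-1}\,dz\,dr$$
subject to the planar version of the constraints in (2).

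Indeed, $u$ is feasible by restriction. Any planar competitor can be averaged over $r\mapsto-r$ without changing $I$. This replaces each square $(p_0(z,r^2)+rp_1(z,r^2))^2$ in its certificates by $p_0^2+r^2p_1^2$. Substituting $|y|^2$ for $r^2$ then gives a feasible polynomial in $\mathbb R^n$, whose integral is a fixed positive multiple of $I$. This proves the claim.

### B. Division with a Remainder Concentrated Near the Axis

**Lemma 5.** *Fix $K\ge1$. For $N>K$ put $M:=\lfloor(N-K)/2\rfloor$ and $T(h):=(1-h/R^2)^M$. Every polynomial $p(z,r)$ of degree at most $N$ can be written as $p=r^K\tilde p+\rho$, where $\deg\tilde p\le N-K$ and*
$$\|\tilde p\|\le CN^K\|p\|,\qquad\rho\prec_{\lceil N/2\rceil}CN^K\|p\|\,T(r^2).$$

*Proof.* Scale to $R=1$. On the sphere $z^2+r^2+w^2=1$ put $\zeta:=z+iw$, so that $|\zeta|^2=1-r^2$. For a polynomial $a(z)=\sum_{l\le D}a_l\mathcal T_l(z)$ define
$$\mathcal E_Da:=\sum_{l\le D}a_l\,\mathrm{Re}(\zeta^l)\,(1-r^2)^{\lfloor(D-l)/2\rfloor}.$$
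This expression is even in $w$, so it is a polynomial in $(z,r)$ of degree at most $D$. It equals $a$ when $r=0$.

Let $a_+$ be the part of $a$ with the parity of $D$, and let $a_-:=a-a_+$. Then
$$\mathcal E_Da=|\zeta|^Da_+(z/|\zeta|)+|\zeta|^{D-1}a_-(z/|\zeta|).$$
Hence $\|\mathcal E_Da\|\le2\sup_{[-1,1]}|a|$. The Chebyshev coefficients $|a_l|$ obey the same bound.

Set $p_0:=p$ and
$$p_{k+1}:=\big(p_k-\mathcal E_{N-k}[p_k(\cdot,0)]\big)/r,\qquad0\le k<K.$$
These are polynomials with $\deg p_k\le N-k$. If $F$ has degree at most $N$ and vanishes on $r=0$, Bernstein's inequality on great circles gives $|F|\le N\|F\|\arcsin|r|$. Thus $\|F/r\|\le\frac\pi2N\|F\|$, and so $\|p_k\|\le CN^k\|p\|$. Take
$$\tilde p:=p_K,\qquad\rho:=\sum_{k<K}r^k\,\mathcal E_{N-k}[p_k(\cdot,0)].$$

The polynomial $\rho$ is a combination of terms $\mathrm{Re}\,\Pi$, with coefficients of total absolute value at most $CN^K\|p\|$. Each $\Pi$ is a product of at most $N$ factors from $\{r,\zeta,\bar\zeta\}$, of which at least $N-K\ge2M$ are $\zeta$ or $\bar\zeta$.

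Write $\Pi=\Pi_1\Pi_2$, where each part has at most $\lceil N/2\rceil$ factors and at least $M$ of these are $\zeta$ or $\bar\zeta$. Then
$$2(T\pm\mathrm{Re}\,\Pi)=|\Pi_1\pm\bar\Pi_2|^2+(T-|\Pi_1|^2)+(T-|\Pi_2|^2).$$
The last two terms are polynomials in $h=r^2$ of degree at most $\lceil N/2\rceil$ that are nonnegative on $[0,1]$. By (A2), $\mathrm{Re}\,\Pi\prec_{\lceil N/2\rceil}T$. Summing over the terms proves the lemma. ∎

### C. An Inequality Satisfied by Every Minimizer

**Proposition 2.** *Let $\kappa=8$ and let $u$ be as in Section VI-A. For every compact $\Omega\subset\{z>0,\ r>0,\ b>0\}$ and all large $d$,*
$$\sup_\Omega Lu\le Cd^{\,4\beta+28-m/4}\,\|u\|.$$

*Proof.* Put
$$N:=\lfloor d/2\rfloor,\qquad\nu:=\lfloor m/16\rfloor+1,\qquad K:=2\nu+2\beta+6.$$
By Gram factorization, $g:=Lu$ is a sum of at most $CN^2$ terms $\omega p^2$, where $\omega\in\{1,b\}$ and $\deg p\le N$. Fix one such term, and write $p=r^K\tilde p+\rho$ as in Lemma 5.

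*Step 1: An improving direction.* Define
$$v:=b\,\omega\,z^{2\nu}r^K\tilde p^{\,2}.$$
Since $K$ is even, $v\ge0$ on $B$. Also $v(0)=0$, $v$ is divisible by $b$, and $\deg v\le d$. Write $b\omega=b^\iota$ with $\iota\in\{1,2\}$. Direct differentiation gives
$$Lv=\omega z^{2\nu}r^K\tilde p\,q=\omega z^{2\nu}(p-\rho)q,$$
where
$$q:=-(1-s)\Big[2bX\tilde p+\big((16\nu+K)b+\iota Xb\big)\tilde p\Big]-\lambda s^\beta b\,\tilde p.$$
We have $\deg q\le N-K+2\beta+2=N-2\nu-4$. Markov's inequality gives $\|q\|\le CN^{K+2}\|p\|$.

*Step 2: Restoring feasibility.* By Lemma 1 in the plane,
$$\omega q\prec_{\lceil N/2\rceil-\nu-1}CN^2\|q\|.$$
Combining this with Lemma 5 and (1),
$$z^{2\nu}\omega\rho q\prec_NA_1z^{2\nu}T(r^2),\qquad A_1:=CN^{2K+4}\|p\|^2.\tag{7}$$
The polynomial $\omega z^{2\nu}q^2$ has degree at most $2(N-\nu)$. So Lemma 1 also gives a number $A_2$, whose size will not matter, with
$$\tfrac14\omega z^{4\nu}q^2\prec_NA_2z^{2\nu}.\tag{8}$$

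Since $16\nu>m$, Lemma 4 applies. Let $H_T$ and $H_1$ be the planar restrictions of the polynomials it gives for $T$ and for the constant $1$. For large $d$ we have $M+k_0\le N$. For $t>0$ put
$$u_t:=u+tv-tA_1H_T-t^2A_2H_1.$$
Completing the square,
$$\begin{aligned}Lu_t={}&(g-\omega p^2)+\omega\big(p+\tfrac t2z^{2\nu}q\big)^2\\&+t\big(-A_1LH_T-z^{2\nu}\omega\rho q\big)+t^2\big(-A_2LH_1-\tfrac14\omega z^{4\nu}q^2\big).\end{aligned}$$
The first two terms lie in $\Sigma_d+b\Sigma_d$. The last two lie in $\mathcal S_N$ by Lemma 4, (7) and (8). Moreover $\deg u_t\le d$, $u_t(0)\le1$ and $-u_t\in\Sigma_d+b\mathcal P_d$. Thus $u_t$ is feasible at the same degree $d$.

*Step 3: Using optimality.* We must have $I(u_t)\le I(u)$. Dividing by $t$ and letting $t\to0$ gives $I(v)\le A_1I(H_T)$. By Lemma 4,
$$I(H_T)\le C\int_0^R(1-r^2/R^2)^Mr^{m-1}dr\le CN^{-m/2}.$$
Hence $I(v)\le CN^{2K+4-m/2}\|p\|^2$.

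Let $\Omega'$ be a compact neighborhood of $\Omega$ in $\{z>0,r>0,b>0\}$. On $\Omega'$ we have $\omega(r^K\tilde p)^2\le Cv\,r^{m-1}$, and $|\rho|\le Ce^{-cN}\|p\|$ by Lemma 5. Therefore
$$\int_{\Omega'}\omega p^2\le CN^{2K+4-m/2}\|p\|^2.$$
Since $0\le\omega p^2\le g$ on $B$, Schur's inequality on diameters gives $\|p\|^2\le CN^2\|g\|$. Summing over the terms of $g$,
$$\int_{\Omega'}g\le CN^{2K+8-m/2}\|g\|.$$

The cube inequality gives $\sup_\Omega g\le CN^2\int_{\Omega'}g$, and Markov's inequality gives $\|g\|\le CN^2\|u\|$. The resulting exponent is
$$2K+12-m/2=4\nu+4\beta+24-m/2\le4\beta+28-m/4.\qquad∎$$

This is where $\kappa=8$ is used. Fast contraction along the axis allows $\nu$, and hence $K$, to be a small fraction of $m$.

### D. The Main Result

**Theorem 3.** *Consider (5) with $\kappa=8$, $R>1$ and $\Lambda=\{x\in\mathbb R^n:|x|\le R\}$. Suppose that*
$$\sigma:=n/4-2\lambda-4\beta-29>0.$$
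*Then, for all large $d$, every minimizer of (2) satisfies*
$$\sup_{x\in ROA_f}P_d(x)\ge d^{\,\sigma}.$$

*Proof.* Suppose the bound fails along a sequence of degrees, and let $u_d$ be the corresponding planar polynomials of Section VI-A. By Proposition 1, $I(U-u_d)\to0$. Since $U-u_d\ge0$, we may pass to a subsequence along which $u_d\to U$ almost everywhere.

*Step 1: The residual $Lu_d$ is not too small.* The nonzero trajectories in the unit disc are the curves
$$x(\tau)=(\tau^8\xi_1,\tau\xi_2),\qquad|\xi|=1,\quad0<\tau<1,$$
traversed with $\dot\tau=-(1-s)\tau$. Along such a curve, $\frac{d}{d\tau}\log U=-\lambda s^\beta/(\tau(1-s))$. Thus
$$U(x(\tau))=(1-\tau)^\alpha F(\tau),\qquad\alpha:=\frac{\lambda}{16\xi_1^2+2\xi_2^2}\le\frac\lambda2,$$
where $F$ is positive and analytic on $(0,1]$.

Choose a point $x_0=x(\tau_0)$ such that $\xi_1,\xi_2>0$, $\alpha\notin\mathbb Z$, and $c_d:=u_d(x_0)/U(x_0)\to1$. Almost every point of the open quarter disc qualifies. Put $\Omega:=x([\tau_0,1])$. Apply (3) up to the time at which the trajectory reaches $x_0$. Since $s$ is bounded below on $\Omega$,
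$$\sup_\Omega|u_d-c_dU|\le C\sup_\Omega Lu_d.$$

The function $u_d(x(\tau))$ is a polynomial of degree at most $8d$. On $[\tau_0,1]$, the analytic function $1/F$ is within $Ce^{-cd}$ of a polynomial of degree $d$. Hence $(1-\tau)^\alpha$ is within $C\sup_\Omega Lu_d+Ce^{-cd}$ of a polynomial of degree at most $9d$. Substituting $1-\tau=t^2$ and using (A5),
$$\sup_\Omega Lu_d\ge cd^{-2\alpha}\ge cd^{-\lambda}.$$
Proposition 2 now yields
$$\|u_d\|\ge cd^{\,m/4-\lambda-4\beta-28}=cd^{\,\sigma+\lambda+1/4}.\tag{9}$$

*Step 2: Large values occur inside the ROA.* We show that
$$\sup_{|x|<1}|u_d|\ge cd^{-\lambda}\|u_d\|.\tag{10}$$
Since $u_d\le U\le1$, (9) implies that $\|u_d\|=-u_d(x_*)$ for some $x_*\in B$. If $|x_*|\le1$, then (10) is immediate.

Otherwise, let $x_1:=x_*$ if $|x_*|\le1+d^{-2}$. If $|x_*|>1+d^{-2}$, let $x_1$ be the point of norm $1+d^{-2}$ on the backward trajectory of $x_*$. Outside the unit disc $\dot s\ge2s(s-1)$, so from $x_1$ to $x_*$,
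$$\lambda\int s^\beta dt\le\frac\lambda2\int_{1+d^{-2}}^{R^2}\frac{s^{\beta-1}}{s-1}\,ds\le\lambda\log d+C.$$
As $U=0$ there, (4) gives $-u_d(x_1)\ge cd^{-\lambda}\|u_d\|$.

Fix an integer $l>\lambda$. Form the $l$-th finite difference of $u_d$ that starts at $x_1$ and moves radially inward with step $2d^{-2}$. Because $R>1$, Bernstein's interior inequality bounds its absolute value by $Cd^{-l}\|u_d\|$, which is $o(|u_d(x_1)|)$. Hence $|u_d|\ge c|u_d(x_1)|$ at one of the other $l$ nodes. All of those nodes lie in the open unit disc, which proves (10).

By (9), (10) and $u_d\le1$, we get $\sup_{ROA_f}P_d\ge cd^{\,\sigma+1/4}$ along the subsequence. This is a contradiction. ∎

Theorems 1 and 3 together determine the order of the gain required.

**Corollary 1.** *For the ODE and integration region of Theorem 3, $P_d\to W$ uniformly on $ROA_f$ if $\lambda>16n$, while $\sup_{ROA_f}P_d\to\infty$ if $\lambda<n/8-2\beta-15$.*

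**Example 1.** We check that blow-up occurs under the hypotheses of [1, Thm. 1]. Those hypotheses require:

- a strict bound $\theta$ on the norms of $f$ and its partial derivatives of order at most two over the ball of radius $R$;
- an exponentially stable ball of radius $\eta_0$ with decay rate $\delta$;
- the inequalities $\lambda>\theta\eta_0^{-2\beta}$ and $\beta>\theta/(2\delta)+1/2$.

Take $\kappa=8$ and $R=1.01$. The largest of these derivatives is $\partial_z^2f=(48z,2y)$, so $\theta=49$ works in every dimension. On the ROA, $\dot s\le-2s(1-s)$. Hence every $\eta_0<1$ works with $\delta=1$ and overshoot constant $(1-\eta_0^2)^{-1/2}$. Taking $\eta_0$ close to $1$, the hypotheses hold with $\beta=26$ and $\lambda=50$.

For $n=1000$, the function $W$ is therefore Lipschitz with values in $[0,1]$, and $P_d\to W$ in $L^1$. Nevertheless, $\sup_{ROA_f}P_d\ge d^{17}$ for all large $d$.

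## VII. A Gradient Constraint Restores Uniform Convergence

We return to the general setting of Section III. The Lipschitz property of $W$ does give uniform convergence once it is imposed on the decision variable.

**Corollary 2.** *Let $\lambda>\lambda_*$ and $\bar K>\sup_{ROA_f}|\nabla W|$. Add to (2) the convex constraints*
$$\bar K\pm\partial_iJ\in\Sigma_d+b\Sigma_d,\qquad i=1,\dots,n.$$
*Then the minimizers converge to $W$ uniformly on the closure of the interior of $\Lambda$. In particular, every compact subset of $ROA_f$ is eventually certified.*

*Proof.* Let $\epsilon>0$. By Proposition 1, some $\hat J_{d_0}$ satisfies $\|\hat J_{d_0}-W\|<\epsilon$ and $\|\nabla\hat J_{d_0}\|<\bar K$. By (A1), it is feasible for the new problem for all large $d$. The new minimizers still lie above $W$, so they converge to $W$ in $L^1(\Lambda)$.

They are also uniformly Lipschitz on $B$, and hence uniformly bounded there. By the Arzelà–Ascoli theorem, every subsequence has a uniformly convergent subsequence. Its limit is continuous and equals $W$ almost everywhere on $\Lambda$, hence everywhere on the closure of the interior of $\Lambda$. ∎

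## VIII. Conclusion

Lipschitz continuity of the converse Lyapunov function does not keep its optimal SOS approximations bounded. A gain proportional to the dimension is sufficient for locally uniform convergence in the interior of the integration region, and Corollary 1 shows that this order is necessary. With smaller gains above $\lambda_*$, a gradient constraint gives uniform convergence.

We have not optimized the constants in Theorem 3, and we do not know the smallest dimension in which blow-up occurs. The points at which the exact minimizers are large may approach the boundary of the ROA. Whether exact minimizers can permanently miss a fixed interior point, as the nearly optimal solutions of Theorem 2 do, remains open.

## Appendix: Classical Results Used in the Proofs

**(A1) Putinar's theorem [14].** A polynomial that is strictly positive on $B$ lies in $\mathcal S_k$ for some $k$.

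**(A2) The Markov–Lukács theorem [12].** Let a univariate polynomial be nonnegative on $[t_1,t_2]$. If its degree is at most $2k$, it equals $\sigma_0+(t-t_1)(t_2-t)\sigma_1$. If its degree is at most $2k+1$, it equals $(t-t_1)\sigma_0+(t_2-t)\sigma_1$. In both cases $\sigma_0,\sigma_1$ are sums of squares and each summand obeys the stated degree bound.

**(A3) Polynomial inequalities [15], [16].** Let $p$ have degree at most $k$, with $k\ge1$.

- *Markov:* $\|\nabla p\|\le Ck^2\|p\|$.
- *Bernstein:* on compact subsets of the interior of $B$, $|D^lp|\le C_lk^l\|p\|$. For a trigonometric polynomial, $\sup|p'|\le k\sup|p|$.
- *Schur:* in one variable, $\sup_{[-1,1]}|p|\le(k+1)\sup_{[-1,1]}\sqrt{1-t^2}\,|p(t)|$.
- *Cube inequality:* if $Q$ is a $j$-dimensional cube of fixed side length with center $x$, then $|p(x)|\le Ck^j\int_Q|p|$. This follows by iterating Nikolskii's inequality $|p(0)|\le Ck\int_{-1}^1|p|$.

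**(A4) Simultaneous approximation [17].** Let $F\in C^j(\mathbb R^n)$, $j\ge3$, be supported in $B$. For each $k\ge j$ there is $p\in\mathcal P_k$ with $\|F-p\|_{C^3(B)}\le C_jk^{3-j}\|F\|_{C^j}$.

**(A5) The theorems of Bernstein and Nikolskii (see [18]).** Let $\alpha>0$ not be an even integer. Every univariate polynomial $p$ of degree at most $k$, $k\ge1$, satisfies
$$\sup_{[-1,1]}\big||t|^\alpha-p(t)\big|\ge ck^{-\alpha},\qquad\int_{-1}^1\big||t|^\alpha-p(t)\big|\,dt\ge ck^{-\alpha-1}.$$
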